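# Hitting the oracle exactly: minimax rates for confidence sets in multiclass and multilabel prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauchois, Gupta and Duchi proved that conformalized quantile classification equals a conditionally valid oracle set with probability tending to one, given a fixed number $K$ of labels and consistent estimates of the scores and their quantile. We determine the minimax rate of this convergence. Suppose the scores are known to accuracy $\eta$, the conditional distribution function of the label's rank is known to accuracy $\delta$, and there are $n$ calibration points. The least attainable probability of missing the oracle then has order
$$\min\Big\{1,\ \frac{\sqrt K\,\eta}{\sigma}+\frac{2^{\log^*K}\,\delta}{\epsilon}+\frac1{\sqrt n}\Big\},$$
where $\sigma$ and $\epsilon$ are the oracle's tolerances in score and in level, and $\log^*$ is the iterated logarithm. Our method has exact marginal coverage and needs no density or margin condition. With a nearest-neighbor estimate, it needs no assumption of quantile consistency either. It requires a new randomization of the oracle: for the original one, the error of every procedure grows linearly in $K$. For tree-structured scores on $m$ binary labels, the factor $\sqrt K=2^{m/2}$ becomes $m$.

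## 1 Introduction

A confidence set for a label should be reliable at each input, and no larger than reliability requires. Let $(X,Y)\sim P$ with $Y\in[K]$, let $s(x,k)$ be a score, and write
$$q_\alpha(x)=\inf\{t: P(s(x,Y)\le t\mid X=x)\ge\alpha\}.$$
The *super-oracle* $C_{1-\alpha}(x)=\{k:s(x,k)\ge q_\alpha(x)\}$ has conditional coverage at least $1-\alpha$. No informative procedure has this property for every $P$ [2, 21].

Cauchois, Gupta and Duchi [6], henceforth CGD, therefore combine marginal validity with convergence to an oracle. They add the same noise $\sigma Z$ to every score, let $q^\sigma_\alpha$ be the quantile of the noisy score, and target
$$C^\sigma_{1-\alpha}(x,Z)=\{k: s(x,k)+\sigma Z\ge q^\sigma_\alpha(x)\}.\tag{1}$$
Their main result (Theorem 2) assumes that estimates $\hat s$ and $\hat q$ converge in $L^2$ to $s$ and $q_\alpha^\sigma$. It concludes that the *mismatch probability*, the probability that their set differs from (1), tends to zero. Their Proposition 1 adds that (1) lies inside the super-oracle with probability tending to one as $\sigma\to0$.

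The theorem gives no rate, and its proof takes a union bound over labels, of which a multilabel problem has exponentially many. A better proof cannot remove this cost. Even with known scores and no features, every procedure misses (1) with worst-case probability of order at least $\min\{1,K/\sqrt n\}$ (Proposition 1 below). We show that the cost comes from how the oracle is randomized.

**Oracle recovery in classification.** We construct an oracle with conditional coverage exactly $1-\alpha$ that always lies inside a slightly enlarged super-oracle. Theorem 2 bounds the mismatch probability in finite samples, for every distribution and arbitrary estimates. For a fixed score, the labels enter only through a factor $2^{\log^*N}$, where $N$ is the size of the enlarged super-oracle. This factor is at most $32$ for $N\le 2^{65536}$. Theorem 3 shows that each term of the bound is unavoidable, for every admissible oracle and every valid procedure.

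**Related work and background.** CGD adapt an asymptotic argument of Sesia and Candès [19], and Romano et al. [18] give a related method for classification. Recent finite-sample analyses bound conditional coverage error or interval length under regularity conditions on the conditional law [8, 12, 15]. Another line controls coverage over classes of groups or covariate shifts [9, 10]. These results do not bound the probability of equality with the oracle.

Equality with a data-independent random set is a form of *replicability* in the sense of Impagliazzo et al. [11]; see also [4]. Papamichalis et al. [16] make a single, feature-independent conformal threshold replicable, with a sample size that depends on a local density ratio. Our sets are conditional, and our bounds involve no density.

The closest technical work concerns privately finding an interior point of a data set. Our recursion on dyadic intervals follows Kaplan et al. [13] and Cohen et al. [7]. The latter show that each level doubles a cumulative distance, and obtain sample complexity $\widetilde\Theta(2^{\log^*K})$ under cumulative differential privacy. Our Lemma 3 is a Lipschitz counterpart with no failure probability and no additional factors. The random embedding in our lower bound adapts [5, 7].

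We also use correlated sampling [14], and the sine-squared weights and Dirichlet eigenvalues familiar from parallel repetition [1, 17]. The minimax formulation, in which only error bounds on the estimates are known, follows [3].

**Notation.** Put $a=\min\{\alpha,1-\alpha\}$, and write $s(x)\in\mathbb R^K$ for the vector of scores. Let $\tau_0=1$, $\tau_{j+1}=2^{\tau_j}$ and $\log^*N=\min\{j:\tau_j\ge N\}$. We identify a law $\nu$ on the integers with its distribution function, so $\|\nu-\nu'\|_\infty$ is Kolmogorov distance. Its hull, $\mathrm{hull}(\nu)$, is the smallest integer interval containing its support. TV denotes total variation distance. All estimates are fitted independently of the $n$ calibration pairs and the test pair $(X,Y)=(X_{n+1},Y_{n+1})$.

## 2 Conformal multiclass classification

We first state the two properties that make (1) a good target, in finite-sample form.

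**Definition 1.** Fix $0<\epsilon<a$ and $\sigma\ge0$, and define the *envelope*
$$\bar C(x)=\{k:s(x,k)\ge q_{\alpha-\epsilon}(x)-\sigma\}.$$
An *$(\epsilon,\sigma)$-oracle* is a set $C^*(x,Z)$, determined by $(P,s)$, $x$ and a random seed $Z$ independent of the data, such that for almost every $x$,
$$\mathbb P(Y\in C^*(x,Z)\mid X=x)=1-\alpha\qquad\text{and}\qquad C^*(x,Z)\subseteq\bar C(x)\ \text{ a.s.}$$

Since $s(x,Y)$ takes finitely many values, $\bar C(x)=C_{1-\alpha}(x)$ once $\epsilon$ and $\sigma$ are small enough, depending on $x$. Thus these oracles satisfy the conclusion of CGD's Proposition 1 as $\epsilon,\sigma\to0$.

Our seed is a family $Z=(E_A)_{A\subseteq[K]}$ of independent standard exponentials. For a law $\mu$ on subsets of $[K]$, let $\mathrm{pick}(\mu,Z)=\arg\min_A E_A/\mu(A)$.

> **Algorithm 1: Coupled conformal classification.**
> **Input:** calibration pairs $(X_i,Y_i)_{i\le n}$, a test input $X_{n+1}$, and fitted laws $\hat\mu_x$ on subsets of $[K]$.
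>
> 1. Draw independent seeds $Z_1,\dots,Z_{n+1}$ and uniforms $U_0,\dots,U_{n+1}$ on $[0,1]$. Form draft sets $D_i=\mathrm{pick}(\hat\mu_{X_i},Z_i)$.
> 2. Let $V_i=U_i+1\{Y_i\notin D_i\}$ for $i\le n$, and $J=\lfloor(1-\alpha)(n+1)+U_0\rfloor$. Let $Q$ be the order statistic $V_{(J)}$, where $V_{(0)}=0$ and $V_{(n+1)}=2$.
> 3. Return $\hat C=\{k:U_{n+1}+1\{k\notin D_{n+1}\}\le Q\}$.

### 2.1 Finite sample validity

The following property of correlated sampling is standard.

**Lemma 1.** The set $\mathrm{pick}(\mu,Z)$ has law $\mu$, and $\mathbb P(\mathrm{pick}(\mu,Z)\ne\mathrm{pick}(\mu',Z))\le2\,\mathrm{TV}(\mu,\mu')$.

*Proof.* Let $t=\mathrm{TV}(\mu,\mu')$. If both laws charge $A$, both picks equal $A$ with probability
$$\Big(\sum_B\max\Big\{\frac{\mu(B)}{\mu(A)},\frac{\mu'(B)}{\mu'(A)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(A),\mu'(A)\}}{1+t}.$$
Taking $\mu'=\mu$ identifies the law. Summing over $A$ gives agreement with probability at least $(1-t)/(1+t)\ge1-2t$. ∎

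**Theorem 1.** If the $n+1$ pairs are exchangeable, then $\mathbb P(Y\in\hat C)=1-\alpha$. Suppose further that they are i.i.d., and let $\mu_x$ be laws such that $C^*=\mathrm{pick}(\mu_X,Z_{n+1})$ covers $Y$ with probability $1-\alpha$. Then
$$\mathbb P(\hat C\ne C^*)\le\frac3a\Big(\mathbb E\,\mathrm{TV}(\hat\mu_X,\mu_X)+\frac1{\sqrt n}\Big).$$

*Proof.* Condition on $\hat\mu$. Define $V_{n+1}$ as in step 2. The $V_i$ are exchangeable and almost surely distinct, so the coverage is $\mathbb E J/(n+1)=1-\alpha$.

For the second claim, let $t=\mathbb E\,\mathrm{TV}(\hat\mu_X,\mu_X)$ and $c=\mathbb P(Y\in D_{n+1})$. Then $|c-(1-\alpha)|\le t$. We may assume $t\le a/2$, since otherwise the bound exceeds one.

The distribution function $G$ of $V_i$ has slope $c$ on $[0,1]$ and slope $1-c$ on $[1,2]$. Both slopes are at least $a/2$, so
$$\mathbb P(\hat C\ne D_{n+1}\mid Q)\le|Q-1|\le\tfrac2a|G(Q)-c|.$$
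Given $J$, the variable $G(Q)$ is a uniform order statistic, with mean $J/(n+1)$ and variance at most $1/(4n)$. Hence
$$\mathbb E|G(Q)-(1-\alpha)|\le\frac1{2\sqrt n}+\frac1{n+1}\le\frac1{\sqrt n}.$$
By Lemma 1, the mismatch probability is at most $2t+\frac2a(t+n^{-1/2})$, and $2\le1/a$. ∎

This already gives a rate in terms of the two errors in CGD's assumption.

**Corollary 1.** Let the noise in (1) be standard Gaussian. There is a random set $C^*$ that, at every $x$, includes each label with the same probability as (1), and for which Algorithm 1 achieves
$$\mathbb P(\hat C\ne C^*)\le\frac3a\Big(\mathbb E\min\Big\{1,\frac{\|\hat s(X)-s(X)\|_2+|\hat q(X)-q_\alpha^\sigma(X)|}{\sigma}\Big\}+\frac1{\sqrt n}\Big).$$

*Proof.* Let $\mu_x$ be the law of $\{k:s(x,k)+\sigma W_k/\sqrt2\ge q^\sigma_\alpha(x)-\sigma W_0/\sqrt2\}$, for independent standard Gaussians $W_0,\dots,W_K$. Define $\hat\mu_x$ in the same way from $\hat s$ and $\hat q$. Two Gaussian laws with covariance $\sigma^2I/2$ and mean difference $\Delta$ are within $\|\Delta\|_2/(\sqrt\pi\sigma)$ in total variation. Apply Theorem 1. ∎

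Corollary 1 has two weaknesses. Its target need not lie in the envelope, and bounds on $|\hat q-q^\sigma_\alpha|$ usually need a lower bound on a density. We remove both next.

### 2.2 Finite sample oracle recovery

We need a stable way to order the labels and a stable way to decide how many to keep.

For the first, fix a step $h>0$ and round the coordinates of a vector $v$ independently. If $v_k=(j+\theta)h$ with $j\in\mathbb Z$ and $\theta\in[0,1)$, set $\tilde v_k=jh$ with probability $\cos^2(\pi\theta/2)$, and $\tilde v_k=(j+1)h$ otherwise. Call the resulting law $\rho_v$.

**Lemma 2.** We have $\|\tilde v-v\|_\infty\le h$ and $\mathrm{TV}(\rho_v,\rho_{v'})\le\frac{\pi}{2h}\|v-v'\|_2$.

*Proof.* The first claim is immediate. The square roots of the probabilities for coordinate $k$ form a unit vector $e(v_k)\in\ell_2(\mathbb Z)$. It moves continuously in $v_k$ with speed $\pi/(2h)$. With $b_k=\langle e(v_k),e(v'_k)\rangle\in[0,1]$,
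$$\mathrm{TV}^2\le\|\sqrt{\rho_v}-\sqrt{\rho_{v'}}\|_2^2=2\Big(1-\prod_kb_k\Big)\le\sum_k2(1-b_k)=\sum_k\|e(v_k)-e(v_k')\|_2^2.\qquad∎$$

Take $h=\sigma/4$, with no rounding when $\sigma=0$. Rank the labels by decreasing rounded score, breaking ties by index. Let $F_x$ be the distribution function of the rank of $Y$ given $X=x$, averaged over the rounding of $s(x)$. It plays the role of CGD's noisy quantile. Estimating it is a regression problem with a one-dimensional response, and we write $\hat F_x$ for any estimate that is a distribution function on $[K]$.

The second ingredient is the main technical tool. We prove it in Appendix A.1.

**Lemma 3.** There are a numerical constant $C_0$ and a map $\Phi$, from finitely supported laws on the positive integers to such laws, with two properties. First, $\Phi(\nu)$ is supported in $\mathrm{hull}(\nu)$. Second, if $\nu$ is supported in $[N]$, then for every $\nu'$,
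$$\mathrm{TV}(\Phi(\nu),\Phi(\nu'))\le C_0\,2^{\log^*N}\|\nu-\nu'\|_\infty.$$

For a distribution function $F$ and $0\le u<w\le1$, let $F^{[u,w]}$ be $(F-u)/(w-u)$ clipped to $[0,1]$. This trimming multiplies Kolmogorov distances by at most $1/(w-u)$, and
$$t\in\mathrm{hull}(F^{[u,w]})\iff F(t)>u\ \text{ and }\ F(t-1)<w.\tag{2}$$

Given a score vector $v$ and a distribution function $F$ on $[K]$, let $\mu[v,F]$ be the law of the set constructed as follows.

1. Draw independently
$$T^+\sim\Phi\big(F^{[1-\alpha+\epsilon/2,\,1-\alpha+\epsilon]}\big),\qquad T^-+1\sim\Phi\big(F^{[1-\alpha-\epsilon,\,1-\alpha-\epsilon/2]}\big).$$
By (2), $F(T^-)<1-\alpha-\epsilon/2$ and $F(T^+)>1-\alpha+\epsilon/2$.
2. Let $\lambda\in(0,1)$ solve $\lambda F(T^+)+(1-\lambda)F(T^-)=1-\alpha$. Set $T=T^+$ with probability $\lambda$, and $T=T^-$ otherwise.
3. Independently draw $\tilde v\sim\rho_v$, and return the $T$ labels ranked highest by $\tilde v$.

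**Theorem 2.** For every $P$ and $s$, the set $C^*(x,Z)=\mathrm{pick}(\mu[s(x),F_x],Z)$ is an $(\epsilon,\sigma)$-oracle. Algorithm 1 with $\hat\mu_x=\mu[\hat s(x),\hat F_x]$ has coverage exactly $1-\alpha$ under exchangeability. For i.i.d. data and a numerical constant $C$,
$$\mathbb P(\hat C\ne C^*)\le\frac Ca\left(\mathbb E\min\Big\{1,\ \frac{\|\hat s(X)-s(X)\|_2}{\sigma}+\frac{2^{\log^*|\bar C(X)|}}{\epsilon}\|\hat F_X-F_X\|_\infty\Big\}+\frac1{\sqrt n}\right).$$
When $\sigma=0$ we require $\hat s=s$ and omit the score term.

*Proof.* Fix $x$ and drop it from the notation.

*Coverage.* The size $T$ is independent of the rank of $Y$. So the conditional coverage is $\mathbb EF(T)=1-\alpha$.

*Containment.* Let $q=q_{\alpha-\epsilon}$, $B=\{k:s(k)\ge q-\sigma/2\}$ and $r=\min\{t:F(t)\ge1-\alpha+\epsilon\}$. By (2), $T\le r$.

If $s(y)\ge q$, every label ranked at or above $y$ lies in $B$, because rounding moves each score by at most $\sigma/4$. Since $P(s(Y)\ge q)>1-\alpha+\epsilon$, it follows that $r\le|B|\le|\bar C|$. A label with $s(k)<q-\sigma$ is ranked below all of $B$, so it is never returned.

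*Stability.* Let $\delta=\|\hat F-F\|_\infty$. Each trimmed law of $F$ is supported in $[r]$ and lies within $2\delta/\epsilon$ of its counterpart for $\hat F$. By Lemma 3, the two pairs $(T^-,T^+)$ can be coupled to agree except with probability $4C_02^{\log^*r}\delta/\epsilon$.

When they agree, the equations defining $\lambda$ and $\hat\lambda$ give
$$|\hat\lambda-\lambda|\,\big(F(T^+)-F(T^-)\big)\le\delta,$$
so $|\hat\lambda-\lambda|\le\delta/\epsilon$. Lemma 2 couples the two roundings. Therefore
$$\mathrm{TV}(\hat\mu,\mu)\le\frac{2\pi\|\hat s-s\|_2}{\sigma}+\big(4C_02^{\log^*|\bar C|}+1\big)\frac\delta\epsilon,$$
and Theorem 1 completes the proof. ∎

The same bound controls the expected absolute error of the coverage conditional on both $X$ and the data. We may also condition on the fitted score and take $s=\hat s$, in which case the score need not converge to anything.

**Corollary 2.** Suppose $n$ further i.i.d. pairs are available for fitting $\hat F$, and fix $\epsilon$ and $\sigma$.

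(i) Let $X\in\mathbb R^d$, let $K$ be fixed, and let $\sigma>0$. There is an estimator $\hat F$ such that $\mathbb P(\hat C\ne C^*)\to0$ for every $P$, provided only that $\hat s(X)\to s(X)$ in probability.

(ii) Let $X\in[0,1]^d$ and $\hat s=s$. Suppose $\|F_x-F_{x'}\|_\infty\le H\|x-x'\|_\infty^\beta$ for some $\beta\in(0,1]$. There is an estimator $\hat F$ such that, for all $K$ and $n$,
$$\mathbb P(\hat C\ne C^*)\le C_{\alpha,H,d}\;\frac{2^{\log^*K}}{\epsilon}\;n^{-\beta/(2\beta+d)}.$$

The proof is in Appendix A.2. Part (i) drops the quantile half of CGD's assumption. Part (ii) gives exact recovery even when the number of labels is a tower of exponentials of height $c\log n$, for a small $c>0$.

### 2.3 Minimax optimality

We first show that the oracle had to change. The proof is in Appendix A.3.

**Proposition 1.** Let the noise in (1) have a continuous positive density $g$. Take a single feature value, $K\ge2$, and the known score $s(k)=\sigma k/K$. For every procedure based on $n$ i.i.d. labels and the noise $Z$, some law of $Y$ gives
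$$\mathbb P(\hat C\ne C^\sigma_{1-\alpha})\ge c_{\alpha,g}\min\{1,K/\sqrt n\}.$$

In the same setting, Theorem 2 with the empirical distribution function gives $O(2^{\log^*K}/(\epsilon\sqrt n))$.

We now ask whether another oracle or procedure could do better. A *scheme* consists of:

- a seed $Z$ with any distribution;
- an $(\epsilon,\sigma)$-oracle for each pair $(P,s)$, which may depend on all of $P$;
- a randomized procedure that receives $\hat s$, $\hat F$, the $n$ calibration pairs, the test input and $Z$. Its coverage must be at least $1-\alpha$ for all $\hat s$ and $\hat F$ and all exchangeable data.

The *risk* of a scheme is its largest mismatch probability over i.i.d. data on $\mathbb R^d\times[K]$ and inputs satisfying
$$\sup_x\|\hat s(x)-s(x)\|_\infty\le\eta,\qquad\sup_x\|\hat F_x-F_x\|_\infty\le\delta.$$
Let $\mathfrak M$ be the infimum of the risk over schemes.

**Theorem 3.** Let $0<\epsilon\le a/16$, $\sigma>0$ and $K\ge\max\{17,\lceil2/\alpha\rceil\}$. For all $\eta,\delta\ge0$ and $n\ge1$,
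$$\mathfrak M\asymp\min\Big\{1,\ \frac{\sqrt K\,\eta}{\sigma}+\frac{2^{\log^*K}\delta}{\epsilon}+\frac1{\sqrt n}\Big\},$$
with constants depending only on $\alpha$. The same holds for $\sigma=\eta=0$ with the score term omitted.

The upper bound is Theorem 2, and Appendix A.4 proves the lower bound. In the hard instances, rounding does not change the law of the rank. The lower bound is therefore not tied to our choice of rounding.

## 3 The multilabel setting

Let $Y\in\{-1,1\}^m$, so that $K=2^m$. CGD use *tree-structured* scores, which are sums of single-label terms and pairwise terms along the edges of a tree. Such a score has an expansion
$$s(x,y)=c_0(x)+\sum_kc_k(x)y_k+\sum_{k<l}c_{kl}(x)y_ky_l$$
with at most $2m$ nonzero coefficients. We round these coefficients with step $h=\sigma/(8m)$, instead of rounding the scores, and define $F_x$ and $\mu[\cdot,\cdot]$ accordingly.

**Corollary 3.** Let $s$ and $\hat s$ be tree-structured, possibly with different trees, and let $\sigma>0$. Then $C^*$ is an $(\epsilon,\sigma)$-oracle, $\hat C$ has coverage $1-\alpha$, and for i.i.d. data
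$$\mathbb P(\hat C\ne C^*)\le\frac Ca\Big(\frac m\sigma\,\mathbb E\|\hat s(X)-s(X)\|_\infty+\frac{2^{\log^*m}}{\epsilon}\,\mathbb E\|\hat F_X-F_X\|_\infty+\frac1{\sqrt n}\Big).$$

*Proof.* Zero coefficients stay zero, so rounding moves each score by at most $2mh=\sigma/4$. Parseval's identity gives $\|\hat c-c\|_2\le\|\hat s-s\|_\infty$. By Lemma 2, the two rounded scores are within $4\pi m\|\hat s-s\|_\infty/\sigma$ in total variation. The proof of Theorem 2 uses no other property of the rounding, and $\log^*2^m\le1+\log^*m$. ∎

CGD's inner and outer label sets are functions of the set of configurations. The same bound therefore holds for the inner and outer sets of $\hat C$ and $C^*$.

## 4 Conclusions

Theorem 3 gives the exact order of the mismatch probability when only the accuracy of the estimates is known. Several limitations remain. The constant $C_0$ is large and we have not optimized it. We make no claim about running time: the seed is indexed by subsets, although only $K+1$ of them matter at each input when $\sigma=0$. On the mismatch event, the returned set may be empty or contain every label.

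We also do not claim that Corollary 2(ii) is optimal in $K$. Direct samples carry more information than a Kolmogorov error bound. Without features, a number of samples polynomial in $\log^*K$ is known to suffice for replicable medians [4].

## A Technical proofs

### A.1 Proof of Lemma 3

A *selector with constant $\Lambda$* on an integer interval maps each law $\nu$ on that interval to a law supported in $\mathrm{hull}(\nu)$. It must be $\Lambda$-Lipschitz from Kolmogorov distance to TV. A selector restricts to any subinterval. Throughout, write $\Delta=\|\nu-\nu'\|_\infty$, so that $|\nu(I)-\nu'(I)|\le2\Delta$ for every interval $I$.

**Step 1: one exponential.** Let $\Psi$ be a selector on $\{0,\dots,k\}$ with constant $\Lambda$, and let $0<\gamma<1/2$. We construct a selector on $\{0,\dots,2^k-1\}$ with constant
$$\frac{2\Lambda}{1-2\gamma}+\frac{128}{\gamma^2}.\tag{3}$$

Let $M(\ell)$ be the largest $\nu$-mass of a dyadic interval of length $2^\ell$, with $M(-1)=0$. Then $M$ is a distribution function on $\{0,\dots,k\}$, and $\|M-M'\|_\infty\le2\Delta$. Draw $\ell\sim\Psi(M^{[\gamma,1-\gamma]})$. By (2), $M(\ell)>\gamma$ and $M(\ell-1)<1-\gamma$.

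Consider pairs $(I,t)$, where $I$ is a dyadic interval of length $2^{\max\{\ell-1,0\}}$ and $t$ is an endpoint of $I$. Give such a pair the weight
$$w(I,t)=\Big(\min\{\nu(I),\ \nu((-\infty,t]),\ \nu([t,\infty))\}-\gamma/4\Big)_+.$$

Some weight exceeds $\gamma/4$. If $\ell=0$, take an atom of mass greater than $\gamma$. If $\ell\ge1$, let $I$ be the heavier half of the heaviest dyadic interval of length $2^\ell$. Then $\gamma/2<\nu(I)<1-\gamma$. So more than $\gamma/2$ of the mass lies on one side of $I$, and we take the endpoint on that side.

Draw a pair with probability proportional to $w$ and return $t$. A positive weight implies $t\in\mathrm{hull}(\nu)$.

The draws of $\ell$ under $\nu$ and $\nu'$ can be coupled to agree except with probability $2\Lambda\Delta/(1-2\gamma)$. Suppose they agree. Each law gives positive weight to at most $8/\gamma$ pairs, and each weight changes by at most $2\Delta$. Hence $\|w-w'\|_1\le32\Delta/\gamma$. The normalized weights are therefore within $\|w-w'\|_1/\|w\|_1\le128\Delta/\gamma^2$ in TV. This proves (3).

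**Step 2: iteration.** On $k_0=3$ points, the identity is a selector with constant $\Lambda_0=2$. Apply Step 1 repeatedly with $\gamma_j=1/(2(j+2)^2)$. This gives selectors $\Phi_j$ on $k_j$ points, where
$$k_{j+1}=2^{k_j-1},\qquad\Lambda_{j+1}=\frac{2\Lambda_j}{1-(j+2)^{-2}}+512(j+2)^4.$$
By induction, $k_j\ge\tau_j+2$. Since $\prod_{j\ge0}(1-(j+2)^{-2})=1/2$,
$$2^{-j}\Lambda_j\le2\Big(2+256\sum_{i\ge0}(i+2)^42^{-i}\Big)=:C_1<\infty.$$

**Step 3: localization.** Let $B_0=\{1\}$ and $B_j=\{\tau_{j-1}+1,\dots,\tau_j\}$. Translate $\Phi_j$ to $B_j$, and define
$$\Phi(\nu)=\sum_{j:\,\nu(B_j)>0}\nu(B_j)\,\Phi_j\big(\nu(\cdot\mid B_j)\big).$$
This law is supported in $\mathrm{hull}(\nu)$.

Fix $j$, and put $b=\nu(B_j)$ and $b'=\nu'(B_j)$. If both are positive, then
$$b'\,\|\nu(\cdot\mid B_j)-\nu'(\cdot\mid B_j)\|_\infty\le|b-b'|+2\Delta\le4\Delta.$$
So block $j$ contributes at most $2\Delta+8\Lambda_j\Delta$ to the $\ell_1$ distance between $\Phi(\nu)$ and $\Phi(\nu')$. If $b$ or $b'$ vanishes, it contributes at most $2\Delta$.

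Let $L=\log^*N$. The blocks with $j>L$ have no $\nu$-mass, and their total $\nu'$-mass is at most $\Delta$. Therefore
$$2\,\mathrm{TV}(\Phi(\nu),\Phi(\nu'))\le\Delta+\sum_{j\le L}(2+8C_12^j)\Delta\le2C_02^L\Delta$$
for a numerical constant $C_0$. ∎

### A.2 Proof of Corollary 2

(i) Let $p_x$ be the conditional law of $Y$. Let $\hat p_x$ be its $\lceil\sqrt n\rceil$-nearest-neighbor estimate, with distance ties broken at random. Stone's theorem [20] gives $\mathbb E\,\mathrm{TV}(\hat p_X,p_X)\to0$ for every $P$.

Let $\hat F_x$ be the law of the rank of a draw from $\hat p_x$ under the rounding of $\hat s(x)$. By Lemma 2,
$$\|\hat F_x-F_x\|_\infty\le\mathrm{TV}(\hat p_x,p_x)+2\pi\|\hat s(x)-s(x)\|_2/\sigma.$$
Apply Theorem 2 and bounded convergence.

(ii) Divide $[0,1]^d$ into $b^d$ equal cubes, where $b=\lceil n^{1/(2\beta+d)}\rceil$. Compute the rank of each fitting label using an independent rounding. Let $\hat F_x$ be the empirical law of the ranks in the cube containing $x$, or any law if that cube is empty.

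Let $n_X$ be the number of fitting points in the cube containing $X$. The bias is at most $Hb^{-\beta}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the expected sampling error is at most $C\,\mathbb E(n_X+1)^{-1/2}$.

A binomial count $B$ with parameters $(n,p)$ satisfies $\mathbb E(B+1)^{-1}\le1/(np)$. Summing over cubes gives $\mathbb E(n_X+1)^{-1}\le b^d/n$. By Jensen's inequality,
$$\mathbb E\|\hat F_X-F_X\|_\infty\le Hb^{-\beta}+C\sqrt{b^d/n},$$
and Theorem 2 applies. ∎

### A.3 Proof of Proposition 1

Let $G$ be the distribution function of the noise and $z=G^{-1}(\alpha)$. Let $g_-$ and $g_+$ be the minimum and maximum of $g$ on $[z-1,z+1]$. Let $p_u$ put mass $u$ on label $K$ and spread the rest uniformly over $[K]$.

The oracle for $p_u$ includes $k$ exactly when $Z\ge t_u-k/K$, where $t_u\in[z,z+1]$ solves
$$H(u,t):=\sum_kp_u(k)\,G(t-k/K)=\alpha.$$
For $t$ in this range, $\partial_tH\le g_+$ and $\partial_uH\le-g_-(K-1)/(2K)\le-g_-/4$. Take $u=1/2$ and $u'=u+1/(4\sqrt n)$. Then $t_{u'}-t_u\ge g_-/(16g_+\sqrt n)$.

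The two oracles differ when $Z\in\bigcup_k[t_u-k/K,\ t_{u'}-k/K)$. This event has probability at least $g_-\min\{1,K(t_{u'}-t_u)\}$.

The two sample laws have Kullback–Leibler divergence at most $4n(u'-u)^2=1/4$, and hence TV at most $1/2$. Coupling the samples shows that the two mismatch probabilities sum to at least half the probability that the oracles differ. ∎

### A.4 Proof of the lower bound in Theorem 3

Fix a scheme with risk $R$. It suffices to bound $R$ below by each of the three terms, capped at one. We may assume $\eta>0$ for the first and $\delta>0$ for the second.

#### A.4.1 The score term

Use a single feature value. Put $g=\lceil2/\alpha\rceil$, $G=\lfloor K/g\rfloor$, $J=\lceil\sqrt G\rceil$ and $\ell=2gJ$. Let $Y$ be uniform on $gG$ labels, indexed by pairs $(b,i)$ with $b\in[G]$ and $0\le i<g$. We call $b$ the *group* of the label. Give all other labels the score $-10\sigma$.

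For any scores in $[-2\sigma,0]$ on the first $gG$ labels, the rank of $Y$ is uniform on $[gG]$. We supply this law as $\hat F$. Two such score vectors within $\eta$ of each other are consistent with the same inputs and the same data law. Their oracles therefore differ with probability at most $2R$.

For $u\in(\mathbb Z/\ell\mathbb Z)^G$, define
$$s_u(b,i)=-2\sigma\big(1-\mathrm{dist}(u_b,2iJ)/J\big)_+,$$
where dist is distance on the cycle. Let $C_u^*$ be the oracle for $s_u$.

At most one label in each group has a negative score, and $1/g<\alpha-\epsilon$. Hence $q_{\alpha-\epsilon}=0$. The envelope condition then shows that $(b,i)\in C^*_u$ forces $u_b\ne2iJ$.

Let $u$ be uniform, and obtain $u'$ by adding independent random signs to its coordinates. Then $\|s_u-s_{u'}\|_\infty\le2\sigma/J$. Interpolating linearly between the two score vectors gives
$$\mathbb P(C_u^*\ne C^*_{u'})\le2R\,\lceil2\sigma/(J\eta)\rceil.\tag{4}$$

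Now fix the seed, and let $C$ be a set meeting $t(C)$ groups. The cell $A=\{u:C_u^*=C\}$ lies in a product set that omits a vertex in each of $t(C)$ coordinates. The transition matrix of simple random walk on the $\ell$-cycle, with one vertex deleted, has operator norm $\theta=\cos(\pi/\ell)$. Norms multiply under tensor products, so
$$\mathbb P(u\in A,\ u'\in A)\le\theta^{t(C)}\,\mathbb P(u\in A).$$

Sum over $C$ and average over the seed. The function $t\mapsto1-\theta^t$ is concave, and $t(C)/G$ is at least the coverage of $C$. Hence
$$\mathbb P(C^*_u\ne C^*_{u'})\ge\mathbb E\big[1-\theta^{t(C_u^*)}\big]\ge(1-\alpha)(1-\theta^G)\ge(1-\alpha)\big(1-e^{-\pi^2/(32g^2)}\big).$$
The last step uses $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ and $\ell\le4g\sqrt G$. Since $J\ge\sqrt{K/(2g)}$, inequality (4) gives $R\ge c_\alpha\min\{1,\sqrt K\eta/\sigma\}$.

#### A.4.2 The distribution function term

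We construct two laws that are close in Kolmogorov distance, but whose interior points can be told apart.

**Lemma 4.** For each $L\ge0$, there are an integer $k_L\le\tau_{L+3}-2$ and a finitely valued random triple $(\nu_0,\nu_1,\chi)$ with the following properties. The $\nu_i$ are laws on $[k_L]$ with $\|\nu_0-\nu_1\|_\infty\le2^{-L}$, and $\chi$ maps integers to $\{0,1\}$. For each $i$ and each integer-valued $T=f(\nu_i,W)$, with $W$ independent of the triple,
$$\mathbb P\big(T\in\mathrm{hull}(\nu_i),\ \chi(T)\ne i\big)\le1/8.$$

*Proof.* We use induction, with the sharper bound $\sum_{j=1}^L2^{-j-3}$. For $L=0$, take $k_0=2$, let $\nu_i$ be the point mass at $i+1$, and let $\chi(t)=1\{t\ge2\}$.

Suppose we have a triple on $[k]$, where $k=k_{L-1}$. Put $b=2^{L+3}$ and $k_L=b^k$. Identify $[k_L]$ with the strings of $k$ base-$b$ digits, in lexicographic order, and draw an independent uniform string $c$. For $\ell\in[k]$, let $I_\ell$ be the interval of strings that share their first $\ell-1$ digits with $c$.

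For a law $\nu$ on $[k]$, let $E_c\nu$ place mass $\nu(\{\ell\})/2$ at each endpoint of $I_\ell$, for every $\ell$. Let $\ell_c(t)=\max\{\ell\le k:t\in I_\ell\}$, and set $\ell_c(t)=1$ outside $[k_L]$. The new triple is $(E_c\nu_0,\ E_c\nu_1,\ \chi\circ\ell_c)$.

The intervals $I_\ell$ are nested. So the distribution function of $E_c\nu$ at any point equals either $\frac12\nu(A)$ for an initial segment $A$, or $\frac12+\frac12\nu(A)$ for a final segment $A$. The segment does not depend on $\nu$. Thus the Kolmogorov distance halves.

Let $T=f(E_c\nu_i,W)$, and write $\mathrm{hull}(\nu_i)=[\ell_-,\ell_+]$. If $T\in\mathrm{hull}(E_c\nu_i)=I_{\ell_-}$, then $\ell_c(T)\ge\ell_-$. If $\ell_c(T)>\ell_+$, then $T$ agrees with $c$ in digit $\ell_+$. This has probability at most $1/b$, because $E_c\nu_i$ depends only on the first $\ell_+-1$ digits of $c$.

Finally, $\ell_c(T)$ is a function of $\nu_i$ and $(c,W)$, and the latter pair is independent of the old triple. The induction hypothesis therefore applies to $\ell_c(T)$, and the error bound grows by at most $1/b$.

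It remains to bound $k_L$. We claim that $2(j+4)k_j\le\tau_{j+3}$. This holds with equality at $j=0$. Given the claim for $j$, we have
$$2(j+5)\le k_{j+1}=2^{(j+4)k_j}\le\sqrt{\tau_{j+4}},$$
which gives the claim for $j+1$. ∎

Take $L=\log^*K-4\ge0$, so that $k_L+2\le K$. Let $\hat s=s$, with $s(x,k)=-(1+\sigma)k$. The rank of a label then equals its index.

For a law $\nu$ on $[k_L]$, define a law $p[\nu]$ on the labels by placing

- mass $1-\alpha-14\epsilon$ on label $1$;
- mass $16\epsilon\,\nu(\{j\})$ on label $j+1$, for each $j\in[k_L]$;
- mass $\alpha-2\epsilon$ on label $K$.

Suppose the conditional law at $x$ is $p[\nu]$. Let $T+1$ be the largest label in the oracle set at $x$, with $T=-1$ if that set is empty. The envelope condition gives $T\le\max\operatorname{supp}\nu$. The coverage condition gives
$$1-\alpha\le1-\alpha+2\epsilon-16\epsilon\,\mathbb P(T<\min\operatorname{supp}\nu).$$
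Therefore
$$\mathbb P(T\notin\mathrm{hull}(\nu))\le1/8.\tag{5}$$

Let $X$ be uniform on $2n$ points, and put $r=\lceil16\epsilon2^{-L}/\delta\rceil$. Independently at each point $x$, draw a triple from Lemma 4, a uniform index $i_x\in\{0,\dots,r-1\}$, and a fair bit $B_x$. Write $\nu_u=(1-u)\nu_0+u\nu_1$. Let the true conditional law at $x$ be $p[\nu_{(i_x+B_x)/r}]$, and supply $\hat F_x=p[\nu_{i_x/r}]$. The error of $\hat F_x$ is at most $16\epsilon2^{-L}/r\le\delta$.

Fix $x$, and let $W$ consist of the seed and the conditional laws at all other points. When the law at $x$ is $p[\nu]$, the oracle there is a function $\Gamma(\nu,W)$. By (5) and Lemma 4, for each $i\in\{0,1\}$, applying $\chi$ to the value $T$ obtained from $\Gamma(\nu_i,W)$ returns $i$ with probability at least $3/4$. Hence
$$\mathbb P\big(\Gamma(\nu_0,W)\ne\Gamma(\nu_1,W)\big)\ge1/2.$$
By a union bound along the path from $\nu_0$ to $\nu_1$,
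$$\mathbb P\big(\Gamma(\nu_{i_x/r},W)\ne\Gamma(\nu_{(i_x+1)/r},W)\big)\ge\frac1{2r}.$$

With probability at least $1/2$, the test input $x$ does not occur in the calibration sample. This event is independent of the seed and of the draws above. On it, the procedure's output is independent of $B_x$, given the seed and all the other draws. So whenever the two possible oracle values differ, the procedure misses with conditional probability at least $1/2$. Therefore
$$R\ge\frac1{8r}\ge\frac1{16}\min\Big\{1,\frac{2^{\log^*K}\delta}{256\,\epsilon}\Big\}.$$

#### A.4.3 The calibration term

Use a single feature value, the scores $s(k)=-(1+\sigma)k$, and exact inputs. Let $P(Y=1)=1-\alpha/2$ and $P(Y=2)=\alpha/2$. The envelope is $\{1\}$. So the oracle returns $\{1\}$ with probability $\kappa=(1-\alpha)/(1-\alpha/2)$, and the empty set otherwise.

Let $B$ count the ones among all $n+1$ labels. Conditionally on $B$, the data are exchangeable, so the procedure covers with probability at least $1-\alpha$. The oracle covers with conditional probability $\kappa B/(n+1)$. Thus
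$$R\ge\kappa\,\mathbb E\Big(1-\frac\alpha2-\frac B{n+1}\Big)_+\ge\frac{c_\alpha}{\sqrt n}.$$
The last inequality holds by the central limit theorem, since the expectation is positive for every $n$. Together with Sections A.4.1 and A.4.2, this proves Theorem 3. ∎
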